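# Neighbors Versus Centers: Optimal Rates For Bias-Free Multi-Center Classification In An Imbalanced Feature Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Classification Rule (GCR) of Yan et al. helps minor classes by giving them more centers and predicting the class of the nearest center. We determine how far this idea can go without a bias. Our features consist of a fixed smooth signal, whose Bayes boundary crosses a ray from the origin transversally, and $n$ nuisance coordinates independent of the signal and the label. The nuisance is centered and sub-Gaussian, and the Hessian of its log-density is bounded below. It need not be Gaussian or log-concave. We prove that every scale-invariant rule that reads the $m$ nearest of $F$ arbitrary centers has excess risk at least a constant times

$$\frac1n+\frac{1}{m\log^2(2F/m)}.$$

If the norm of the nuisance has relative variance $O(1/n)$, this rate is attained for all $n$ and all $1\le m\le F$. GCR is the case $m=1$, so it needs $\exp(\Omega(\varepsilon^{-1/2}))$ centers to reach excess risk $\varepsilon$. For isotropic Gaussian mixtures whose Bayes rule is a logit adjustment, and $n\ge F$, a vote on the frames of Yan et al. attains the optimal rate and needs only $O(1/\varepsilon)$ centers.

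## 1 Introduction

Neural Collapse (NC) describes the geometry of last-layer features at the end of training [2]. On imbalanced data this geometry can harm the minor classes [3]. A standard remedy is logit adjustment, which adds a class-dependent bias to the scores [4].

Yan et al. [1] propose a bias-free remedy. Class $k$ receives $f_k$ centers, and GCR returns the class of the center most similar to the feature. With $F$ orthonormal centers in total, class $k$ wins a fraction $f_k/F$ of the isotropic Gaussian "hard-to-predict" features. The authors conclude that minor classes should be compared with more neighbors. Among their limitations, they list the Gaussian assumption and the suboptimal allocation of centers.

Their analysis compares GCR with the Regular Classification Rule (RCR), which has one center per class. It does not show how close either rule is to the Bayes rule. It also does not separate the number of centers that a rule *stores* from the number of neighbors that it *reads*.

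In this paper, we find the optimal trade-off between these two resources. Specifically,

1. We prove the lower bound in the abstract (Theorem 3.1). It allows arbitrary norms, angles and allocations of the centers, and any scale-invariant use of the $m$ similarities that are read.

2. We construct rules that match it whenever the nuisance norm has relative variance $O(1/n)$ (Theorem 3.2). The rate then improves almost linearly with the neighbors, but only polylogarithmically with the centers.

3. For isotropic Gaussian mixtures with a logit-adjusted Bayes rule, we attain the rate on the multi-center frames of [1] by changing the allocation and replacing the nearest center with a vote (Theorem 3.5).

The main step is to show that the $m$ nearest centers cannot reveal the scale of the noise to relative precision better than order $1/(\sqrt m\log(2F/m))$. The closest earlier bounds concern Gaussian noise and treat one polytope or maximum [6, 7, 9], or one order statistic with a linear dependence on $m$ [8]. Appendix A gives the comparison.

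## 2 Preliminaries

### 2.1 The Feature Model

Fix $K\ge2$ classes. A feature is $z=(x,y)\in\mathbb R^K\times\mathbb R^n$, with $n\ge1$. Let $p_k(x)$ be the joint density of the signal $x$ and the label $k$. The nuisance $y$ is independent of both. The excess risk of a rule $\psi$ over the Bayes rule is

$$\mathcal E(\psi)=\mathbb E_y\int\Big(\max_kp_k(x)-p_{\psi(x,y)}(x)\Big)\,dx .$$

**Assumption S (signal).**

- (S1) Each $p_k$ is $C^2$, and $\int(1+|x|^2)(p_k+|\nabla p_k|+\|\nabla^2p_k\|)\,dx<\infty$.
- (S2) At some point $x^*$, exactly two classes $k,l$ attain the largest density, and $\langle x^*,\nabla(p_k-p_l)(x^*)\rangle\ne0$.

Condition (S2) says that the Bayes label changes along a ray, so the Bayes rule needs a bias.

**Assumption N (nuisance).** For some $\kappa\ge1$, the vector $y$ has density $e^{-V}$ with $V\in C^2$, and

$$\nabla^2V\preceq\kappa I,\qquad \mathbb E e^{\langle a,y\rangle}\le e^{\kappa|a|^2/2}\quad\text{for all }a\in\mathbb R^n .$$

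Write $\tau=\operatorname{Var}|y|/(\mathbb E|y|)^2$. Assumption N holds for centered Gaussians with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and then $\tau=O(1/n)$. It also holds for any centered sub-Gaussian vector $y_0$ plus independent $\mathcal N(0,I)$ noise, because then $\nabla^2V=I-\operatorname{Cov}(y_0\mid y)$. In that case $\tau=O(1/n)$ if the coordinates of $y_0$ are independent.

Constants $c,C>0$ depend only on $p_1,\dots,p_K$ and $\kappa$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^K$, and let $\bar\Phi$ be the standard normal tail.

**Example 2.1 (hard-to-predict features).** Section 3.1 of [1] mixes well-classified features with label-independent Gaussian features around the mean of the classifiers. We model the first component as collapsed features plus noise of the same variance. After rescaling,

$$p_k(x)=\pi_k\,\varphi(x-\rho e_k)+\pi'_k\,\varphi(x-\rho\mathbf 1/K),\qquad \rho>0,\ \pi_k>0,\ \pi'_k\ge0 .$$

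Here $\pi'_k$ is the mass of hard-to-predict features in class $k$. Assumption S holds whenever the values $p_k(0)$ are not all equal (Appendix D). This includes a balanced test set in which the $\pi_k'$ are not all equal.

### 2.2 Rules That Read $m$ Neighbors

**Definition 2.2.** Let $w_1,\dots,w_F\in\mathbb R^{K+n}$ be arbitrary centers. Split them into groups, and give the groups quotas that sum to $m\le F$. The set $S(z)$ contains, from each group, its quota of centers with the largest similarities $\langle w_j,z\rangle$. Ties are broken by index. An **$(F,m)$-rule** has the form

$$\psi(z)=\Psi\big(S(z),(\langle w_j,z\rangle)_{j\in S(z)}\big),$$

where $\Psi$ is measurable and $\Psi(S,\lambda v)=\Psi(S,v)$ for all $\lambda>0$.

A rule with fewer centers or neighbors can be padded to an $(F,m)$-rule. RCR and GCR have $m=1$. The definition also covers votes among the $m$ nearest centers, class-wise averages of top similarities, and bias-free ReLU networks applied after a top-$m$ layer.

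## 3 Main Results

### 3.1 The Generalized Classification Rule Revisited: A Toy Example

Let $K=2$ and $y\sim\mathcal N(0,I)$. Give class 1 the center $(e_1,0)$ and class 2 the centers $(e_2,v_i)$, $i\le f$, where the $v_i$ are orthogonal and of equal norm. GCR predicts class 2 when

$$x_1-x_2<\max_i\langle v_i,y\rangle .$$

The maximum acts as a bias manufactured from noise, with relative fluctuation of order $1/\log f$. The $j$-th largest similarity has relative fluctuation of order $1/(\sqrt j\log(f/j))$ when $j\le f/4$. An error in the bias costs its square in risk. The question is whether correlated centers, or a better use of the neighbors, can improve on this.

### 3.2 The Optimal Rate

**Theorem 3.1 (Lower Bound).** *Under Assumptions S and N, for all $n\ge1$ and $1\le m\le F$, every $(F,m)$-rule satisfies*

$$\mathcal E(\psi)\ge c\left(\frac1n+\frac1{m\log^2(2F/m)}\right).$$

**Theorem 3.2 (Upper Bound).** *Assume (S1) and $0<\mathbb E|y|^2<\infty$. For all $1\le m\le F$, some $(F,m)$-rule satisfies*

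$$\mathcal E(\psi)\le C\left(\tau+\frac1{m\log^2(2F/m)}\right).$$

*For $m\le K$, this rule can be taken to be a GCR.*

The proofs are in Appendices B and C. Together the two theorems give the cost of a prescribed accuracy.

**Corollary 3.3.** *Assume S, N and $\tau\le\kappa/n$. Excess risk at most $\varepsilon$ requires $n\ge c/\varepsilon$. When $n\ge C/\varepsilon$, the least number $F\ge m$ of centers that achieves it with $m$ neighbors satisfies*

$$\log(2F/m)\asymp1+\frac1{\sqrt{m\varepsilon}} .$$

Thus GCR needs $\exp(\Theta(\varepsilon^{-1/2}))$ centers. Any rule with polynomially many centers in $1/\varepsilon$ must read $\Omega\big(1/(\varepsilon\log^2(1/\varepsilon))\big)$ of them.

### 3.3 What The Neighbors Reveal About Scale

A scale-invariant rule gives the same label to $(rx,y)$ and $(x,y/r)$. To locate $x$ along its ray, it must therefore estimate the scale of the nuisance. The next result limits this estimate.

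**Proposition 3.4.** *Let $Y$ satisfy Assumption N, and let $g_1,\dots,g_F$ be affine functions on $\mathbb R^n$. Select $m$ of them as in Definition 2.2, and put $O(y)=\big(S(y),(g_j(y))_{j\in S(y)}\big)$. There is $c_\kappa\in(0,1/2)$, depending only on $\kappa$, such that*

$$d_{\rm TV}\Big(O\big(\tfrac{Y}{1+\delta}\big),\,O\big(\tfrac{Y}{1-\delta}\big)\Big)\le\frac35\qquad\text{for }\ 0<\delta\le\delta_0:=\frac{c_\kappa}{\min\{\sqrt n,\ \sqrt m\log(2F/m)\}}.$$

The proof cuts each level set of $O$ into pyramids, $40m$ times in succession. Position along the resulting rays has a Gamma-like law, and the spread of this law hides a small dilation.

### 3.4 Voting On The Multi-Center Frame

A unit-norm multi-center frame [1, Definition 3.2] consists of the centers

$$w_i^{(k)}=\cos\theta\,v_i^{(k)}+\sin\theta\,u_k,\qquad i\le f_k,$$

where the vectors $v_i^{(k)}$ and $u_k$ together form an orthonormal family. Under the collapse proved in [1], the features of class $k$ point along the mean $\bar w^{(k)}$ of its centers.

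The **$j$-vote rule** scans the centers in decreasing order of similarity and returns the first class to appear $j$ times. It is an $(F,Kj)$-rule, and $j=1$ gives GCR.

**Theorem 3.5.** *In Example 2.1, let $y\sim\mathcal N(0,I_n)$, and suppose that $K=2$ or that all $\pi'_k$ are equal. Let $j\ge1$ and $8Kj\le F\le n$. There is a unit-norm multi-center frame with at most $F$ centers, and with $\bar w^{(k)}$ pointing along $(e_k,0)$, whose $j$-vote rule satisfies*

$$\mathcal E(\psi)\le\frac C{j\log^2(F/j)} .$$

When the $p_k(0)$ are not all equal, Theorem 3.1 shows that this is optimal up to a constant. Taking $j=\lfloor F/8K\rfloor$ gives excess risk $O(1/F)$.

**Remark 3.6.** The Bayes rule here is $\arg\max_k(x_k+\beta_k)$. The proof shifts the biases into an interval $[B/2,B]$ and, as $F/j\to\infty$, uses

$$\log(f_k/j)\sim(\beta_k/B)^2\log(F/j).$$

Favored classes receive more centers, as [1] recommends. However, their counts are different *powers* of $F/j$, while the Class-Aware Strategy of [1] uses essentially fixed proportions of $F$.

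**Remark 3.7.** Neither half of Assumption N can be dropped. If $y$ is uniform on $[-1,1]^n$ with $n\ge F$, the largest of $F-K$ coordinates estimates the scale, and Lemma C.1 gives excess risk $O(F^{-2})$ with $m=K+1$. If $y_1\sim\mathcal N(M,1)$, the same lemma gives $O(M^{-2})$ with $F=m=K+1$.

## 4 Conclusion

Under our assumptions, multi-center rules simulate a bias by measuring the scale of the noise, and the precision of that measurement determines their excess risk. No choice of centers takes GCR below order $1/\log^2F$. Reading $m$ neighbors improves the rate to $1/(m\log^2(2F/m))$, until the dimension becomes the bottleneck, and no rule that reads $m$ neighbors does better.

---

# APPENDIX

## A Related Work

**Long-Tailed Learning.** Additive and multiplicative corrections of a linear classifier are studied in [4, 10, 11]. Balanced nearest-neighbor rules are analyzed in [12], where the neighbors are training points. Our centers are designed with full knowledge of the distribution, so the lower bound applies to every way of learning them.

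**Gaussian Maxima.** Nazarov's method [9] bounds the Gaussian surface area of a polytope. De, Nadimpalli and Servedio [6] show that the Gaussian measure of an intersection of $F$ halfspaces grows at rate $O(\log F)$ under dilation. Vijaykumar [7] bounds the density of a centered Gaussian maximum at $t>0$ by $4\log F/t$. For unit variances, Kozbur [8] bounds the density of the $m$-th largest coordinate by $2m(1+\mathbb E\|X\|_\infty)$.

Proposition 3.4 is a total variation bound rather than a density bound. It treats the entire list of indices and values, has square-root dependence on $m$, and allows non-Gaussian noise.

**Borrowed Ideas.** Simulating constants by maxima of auxiliary Gaussians is an idea from [5], and random polytopes approximate balls in [6]. Our upper bounds combine these ideas with the treatment of order statistics through Rényi's representation, as in [13]. The pyramid decomposition is a truncated pulling subdivision [14], and the reduction from risk to testing is Le Cam's two-point method.

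## B Proof of The Lower Bound

We first control directions that depend on a few linear measurements of the noise. In Lemma B.1 and the proof of Proposition 3.4, constants depend only on $\kappa$.

**Lemma B.1.** *Let $Y$ satisfy Assumption N. Let $\Pi$ be the orthogonal projection onto a subspace $W$ of dimension $\nu\le m$, and let $a$ be a measurable map from $W$ to the unit ball of $\mathbb R^n$. For $X=Y$ and for $X=\nabla V(Y)$,*

$$\mathbb P\big(\langle a(\Pi Y),X\rangle>t\big)\le e^{Cm-t^2/C}\qquad(t>0).$$

*Proof.* Suppose that $a$ is constant or takes values in $W^\perp$. Then $y\mapsto y-\lambda a(\Pi y)$ preserves Lebesgue measure. Since

$$V(y-\lambda a)\le V(y)-\lambda\langle a,\nabla V(y)\rangle+\kappa\lambda^2/2,$$

integration gives

$$\mathbb E e^{\lambda\langle a(\Pi Y),\nabla V(Y)\rangle}\le e^{\kappa\lambda^2/2}.\tag{1}$$

In particular, both choices of $X$ satisfy $\mathbb Ee^{\langle v,X\rangle}\le e^{\kappa|v|^2/2}$ for fixed $v$. Averaging over $v\sim\mathcal N(0,I_W/2\kappa)$ gives

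$$\mathbb E e^{|\Pi X|^2/4\kappa}\le2^{\nu/2}.\tag{2}$$

Split $a$ into its components in $W$ and $W^\perp$. The first is controlled by (2). The second is controlled by (1) when $X=\nabla V(Y)$. It remains to treat $X=Y$ with $a\in W^\perp$.

Let $\Gamma\sim\mathcal N(0,I_W)$ be independent of $Y$. Jensen's inequality and the Hessian bound give $\mathbb Ee^{-V(y-\Gamma)}\ge e^{-V(y)-\kappa\nu/2}$. Hence the law of $Y$ is at most $e^{\kappa\nu/2}$ times the law of $Y+\Gamma$, and

$$\mathbb P(\langle a(\Pi Y),Y\rangle>t)\le e^{\kappa\nu/2}\,\mathbb P(\langle a(\Pi Y+\Gamma),Y\rangle>t).$$

Let $\Gamma'\sim\mathcal N(0,(1+4\kappa)I_W)$ be independent of $Y$. Given $Y$, the density of $\Pi Y+\Gamma$ relative to that of $\Gamma'$ is at most $(1+4\kappa)^{\nu/2}e^{|\Pi Y|^2/8\kappa}$. By Cauchy–Schwarz and (2), the last probability is at most

$$(1+4\kappa)^{\nu/2}\,2^{\nu/4}\,\mathbb P(\langle a(\Gamma'),Y\rangle>t)^{1/2}\le e^{Cm}e^{-t^2/4\kappa}.\qquad\square$$

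**Proof of Proposition 3.4.** If two densities have affinity $\int\sqrt{hh'}\ge4/5$, their total variation distance is at most $\sqrt{1-(4/5)^2}=3/5$. Applying a common map cannot increase this distance.

The Hessian bound and $\mathbb E|Y|^2\le\kappa n$ show that $Y/(1+\delta)$ and $Y/(1-\delta)$ have affinity at least

$$(1-\delta^2)^{n/2}\,\mathbb Ee^{-\kappa\delta^2|Y|^2/2}\ge(1-\delta^2)^{n/2}e^{-\kappa^2n\delta^2/2}.$$

This settles $\delta\le c/\sqrt n$. For the other range, put

$$L=40m,\qquad D=m\log(2F/m),\qquad\text{so that }L\le58D .$$

*Step 1: The level sets are polyhedra.* For a possible selection $S$, let $W_S$ be the span of the linear parts of $g_j$, $j\in S$. Let $\nu\le m$ be its dimension and $\Pi_S$ the projection onto it. The observation $O(y)$ is a function of $S=S(y)$ and $\xi=\Pi_Sy$.

Given $(S,\xi)$, all selected values are known. The selection equals $S$ exactly when each unselected function ranks below the last selected one in its group, if there is one. Thus the fiber is defined in $\xi+W_S^\perp$ by at most $F$ linear inequalities. Discard fibers of zero volume in that affine space, and let $P$ be the closure of a remaining fiber.

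Append an independent uniform vector $U\in[-1,1]^{2L}$, and set

$$Q=P\times[-1,1]^{2L}.$$

This polyhedron has dimension $N=n-\nu+2L$ and is defined by at most $F+4L$ inequalities. Extend $V$ to $\mathbb R^n\times\mathbb R^{2L}$ by ignoring the new coordinates. The pair $(Y/r,U)$ has density $4^{-L}r^ne^{-V(r\eta)}$ at $\eta\in\mathbb R^n\times[-1,1]^{2L}$.

*Step 2: Cutting into pyramids.* For a nonempty face $G$ of $Q$, let $b(G)$ be its point of least Euclidean norm. Every face is a face of $P$ times a face of the cube. Hence $b(G)$ vanishes in each cube coordinate that is free on $G$.

If $G$ has codimension less than $L$, it has a free cube coordinate. For almost every $\eta\in G$, the ray from $b(G)$ through $\eta$ therefore leaves $G$. It does so through the relative interior of a facet of $G$ that does not contain $b(G)$. So, up to null sets, $G$ is the disjoint union of the pyramids with apex $b(G)$ over these facets.

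Repeat this $L$ times. Almost every $\eta\in Q$ determines a chain $Q=G_0\supset\dots\supset G_L$, with $b_i=b(G_i)\notin\operatorname{aff}G_{i+1}$, and a unique representation

$$\eta=Tq+(1-T)\eta_*,\qquad q=\sum_{i<L}\omega_ib_i .\tag{3}$$

Here $0<T<1$, $\eta_*\in G_L$, and $\omega$ lies in the open probability simplex. The numbers $T\omega_i$ are affine coordinates on the piece belonging to the chain. Its volume element is therefore a constant multiple of

$$T^{L-1}(1-T)^{N-L}\,dT\,d\omega\,d\eta_* .$$

All these objects are semialgebraic, hence measurable, in $\xi$.

Apply (3) to $\eta=(Y/r,U)$, and put $u=r(1-T)$. Then $r\eta=(r-u)q+u\eta_*$. Changing variables from $T$ to $u$ shows that

$$\sigma=(S,\xi,\text{chain},\omega,\eta_*,u)$$

has probability density

$$h_\sigma(r)=r^{\nu-2L}\,(r-u)_+^{L-1}\,e^{-V((r-u)q+u\eta_*)}\tag{4}$$

with respect to a measure that **does not depend on $r$**. That measure absorbs the factor $u^{N-L}$. Moreover, $O(Y/r)$ is a fixed function of $\sigma$. It suffices to bound the affinity of $h(1+\delta)$ and $h(1-\delta)$ from below.

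From now on, probabilities refer to $r=1$, so that $\eta=(Y,U)$ and $T=1-u$.

*Step 3: The direction $q$ is short.* Each face of codimension less than $L$ is obtained by making a set $I$ of fewer than $L$ inequalities tight. The number of pairs $(S,I)$ is at most

$$\binom Fm\left(\frac{e(F+4L)}L\right)^L\le e^{CD}.$$

For each pair, the unit vector $\hat b=b/|b|$ of the corresponding face is a function of $\Pi_SY$. Set it to zero if $b=0$ or if the face is undefined. It has fewer than $L$ nonzero cube coordinates, so these contribute at most $\sqrt L$ to $\langle\hat b,\eta\rangle$. By Lemma B.1 and a union bound, with probability at least $0.97$,

$$\langle\hat b,\eta\rangle\le C\sqrt D,\qquad\langle\hat b,\nabla V(\eta)\rangle\le C\sqrt D\qquad\text{for all }(S,I).\tag{5}$$

At least $L+1$ cube coordinates are free on $G_{L-1}$, and $b_0,\dots,b_{L-1}$ all vanish in them. By (3), these coordinates of $U$ have absolute value at most $1-T$. Therefore

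$$\mathbb P(1-T\le1/8)\le4^L8^{-L}<0.01 .$$

Minimality of the norm gives $\langle b_i,v\rangle\ge|b_i|^2$ for all $v\in G_i$. The faces are nested, so $\langle b_i,b_{i'}\rangle\ge0$ for all $i,i'$, and $\langle b_i,\eta_*\rangle\ge|b_i|^2$. Thus (3) implies

$$\langle b_i,\eta\rangle\ge(1-T)|b_i|^2 .$$

When (5) holds and $1-T>1/8$, it follows that $|b_i|\le8C\sqrt D$ for every $i<L$. Consequently, for some constant $C_1$, the event

$$\mathcal G=\{|q|^2\le C_1D,\ \ \langle q,\nabla V(\eta)\rangle\le C_1D\}$$

has probability at least $0.96$.

*Step 4: The weight $T$ is not small.* Let $s=c_1L/D$, where $c_1\le1/58$ is a small constant, so that $s\le 1$. By (4) and the Hessian bound, on $\mathcal G\cap\{T\le s\}$ we have

$$\frac{h_\sigma(1+s)}{h_\sigma(1)}\ge(1+s)^{-2L}\,2^{L-1}\,e^{-sC_1D-\kappa s^2C_1D/2}\ge2^{L-1}e^{-(116+C_1+\kappa C_1)c_1L}.$$

Choose $c_1$ so that the right side is at least $2^{L/2}$. The ratio has expectation at most $1$, because $h(1+s)$ is a probability density. Markov's inequality gives $\mathbb P(\mathcal G,\ T\le s)\le2^{-L/2}<0.01$. Hence $\mathcal G'=\mathcal G\cap\{T>s\}$ has probability at least $0.95$.

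*Step 5: The affinity.* Let $\delta\le c_2s/\sqrt L$, with $c_2$ small. We use (4), the inequality $\nu\le2L$, and

$$V(\eta+\delta q)+V(\eta-\delta q)\le2V(\eta)+\kappa\delta^2|q|^2 .$$

On $\mathcal G'$ they give

$$\frac{\sqrt{h_\sigma(1+\delta)h_\sigma(1-\delta)}}{h_\sigma(1)}\ge\Big(1-\frac{\delta^2}{T^2}\Big)^{\frac{L-1}2}e^{-\kappa\delta^2|q|^2/2}\ge1-\frac{L\delta^2}{s^2}-\frac{\kappa C_1D\delta^2}2 .$$

We have $L\delta^2/s^2\le c_2^2$ and $D\delta^2\le58c_1^2c_2^2$. For small $c_2$, the right side is therefore at least $0.9$. The affinity is then at least $0.95\cdot0.9>4/5$. Finally,

$$\frac s{\sqrt L}=\frac{c_1\sqrt{40}}{\sqrt m\log(2F/m)},$$

which gives the stated range of $\delta$. $\square$

**Proof of Theorem 3.1.** By (S2) and the implicit function theorem, there are a patch $\Sigma$ of the hypersurface $\{p_k=p_l\}$ and a number $\delta_1>0$ with two properties.

- The map $(x_0,r)\mapsto rx_0$ is injective on $\Sigma\times[1-\delta_1,1+\delta_1]$, and its Jacobian is bounded below.
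- After possibly exchanging $k$ and $l$, for $x_0\in\Sigma$ and $0<\delta\le\delta_1$, the density $p_k$ exceeds all the others by $c\delta$ at $(1-\delta)x_0$, and $p_l$ does so at $(1+\delta)x_0$.

Fix $x_0\in\Sigma$ and put $g_j(y)=\langle w_j,(x_0,y)\rangle$. By scale invariance, $\psi(rx_0,Y)=\psi(x_0,Y/r)$, which is a fixed function of $O(Y/r)$. For $\delta\le\delta_0$, Proposition 3.4 gives

$$\mathbb P\big(\psi((1-\delta)x_0,Y)\ne k\big)+\mathbb P\big(\psi((1+\delta)x_0,Y)\ne l\big)\ge\frac25 .$$

Integrating over $\Sigma$ and $\delta$,

$$\mathcal E(\psi)\ge c\int_0^{\min(\delta_0,\delta_1)}\delta\,d\delta\ge c'\delta_0^2\ge c''\left(\frac1n+\frac1{m\log^2(2F/m)}\right).\qquad\square$$

## C Proof of The Upper Bounds

**Lemma C.1.** *Assume (S1). Let $\chi:\mathbb R^K\to\{1,\dots,K\}$ be measurable, and let $\lambda$ be a function of $y$. Any rule $\psi$ that equals $\chi(x/\lambda)$ when $\lambda>0$ satisfies*

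$$\mathcal E(\psi)\le2\mathcal E(\chi)+C\,\mathbb E\min\{1,(\lambda-1)^2\},$$

*where $C$ does not depend on $\chi$.*

*Proof.* For fixed $\lambda>0$, the excess risk is

$$R(\lambda)=\int\max_kp_k-\sum_k\int_{\{\chi=k\}}\lambda^Kp_k(\lambda x)\,dx .$$

Taylor's formula and (S1) give $R(1+h)+R(1-h)\le2R(1)+Ch^2$ for $|h|\le1/2$. Both terms on the left are nonnegative. For $|\lambda-1|>1/2$, the excess risk is at most $1$. $\square$

**Lemma C.2.** *Let $M$ be the $j$-th largest of $f$ independent standard normals. If $t>0$ and $|\log(f/j)+\log\bar\Phi(t)|\le1/j$, then $\mathbb E(M_+-t)^2\le24/(jt^2)$.*

*Proof.* Let $\Lambda=-\log\bar\Phi$. Then $\Lambda(M)$ is the $j$-th largest of $f$ standard exponentials. By Rényi's representation, it is distributed as $\sum_{i=j}^fE_i/i$, with independent standard exponentials $E_i$. Its mean is within $1/j$ of $\log(f/j)$, and its variance is at most $2/j$. Hence $\mathbb E(\Lambda(M)-\Lambda(t))^2\le6/j$.

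Since $\Lambda$ is increasing and $\Lambda'(v)\ge v$ for $v\ge0$, we have $|\Lambda(M)-\Lambda(t)|\ge t|M_+-t|/2$. $\square$

We also use the standard bound $t^2\ge c\log(1/\bar\Phi(t))$, valid when $\bar\Phi(t)\le1/4$.

**Proof of Theorem 3.2.** We may assume that $\tau\le1$ and that $F$ exceeds a constant depending on $K$. Otherwise the bound is trivial.

Given $j\le f/4$, define $t$ by $\bar\Phi(t)=j/f$. Draw $v_1,\dots,v_f$ independently from $\mathcal N\big(0,I_n/(t\,\mathbb E|y|)^2\big)$. Let $\lambda(y)$ be the $j$-th largest of the values $\langle v_i,y\rangle$. It is distributed as

$$\frac{|y|}{\mathbb E|y|}\cdot\frac Mt,$$

with $M$ as in Lemma C.2 and independent of $y$. Averaging over both $y$ and the $v_i$,

$$\mathbb E\min\{1,(\lambda-1)^2\}\le2\tau+\frac{48(1+\tau)}{jt^4}\le C\Big(\tau+\frac1{j\log^2(f/j)}\Big).\tag{6}$$

Fix vectors $v_i$ for which (6) holds with the expectation over $y$ alone.

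*Case $m>K$.* Take $f=F-K$ and $j=\min\{m-K,\lfloor f/4\rfloor\}$. Put each center $(e_k,0)$ in its own group with quota one. Put the centers $(0,v_i)$ in one group with quota $j$. The rule reads $x$ and $\lambda$. It returns the Bayes label of $x/\lambda$ if $\lambda>0$, and label 1 otherwise, so it is scale-invariant.

We have $j\ge cm$ and $f/j\ge\max\{4,F/2m\}\ge\sqrt{2F/m}$. Lemma C.1 and (6) give the claim.

*Case $m\le K$.* Let $A=\lfloor F^{1/2K}\rfloor$. Divide $[-A^{1/3},A^{1/3}]^K$ into $A^K$ equal cubes with midpoints $\zeta_i$. Label each cube by the class of greatest mass in it, and let $\chi$ return the label of the nearest midpoint. The $L^1$ Poincaré inequality on each cube, together with (S1), bounds the excess risk inside the large cube by $CA^{-2/3}$. Chebyshev's inequality gives the same bound outside. Hence $\mathcal E(\chi)\le CF^{-1/3K}$.

Take $f=\lfloor\sqrt F\rfloor$ and $j=1$. Choose $B$ so that all $o_i=B-|\zeta_i|^2/2$ are positive. Use the centers $(\zeta_i,o_iv_{i'})$, each carrying the label of $\zeta_i$. There are at most $F$ of them. The best similarity among those with index $i$ is $\langle\zeta_i,x\rangle+o_i\lambda$. For $\lambda>0$, GCR therefore returns $\chi(x/\lambda)$, apart from ties of probability zero. Lemma C.1 and (6) give

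$$\mathcal E\le C\big(F^{-1/3K}+\tau+\log^{-2}F\big),$$

which suffices because $m\le K$. $\square$

**Proof of Theorem 3.5.** By (7) below, the Bayes rule is $\arg\max_k(x_k+\beta_k)$ for some $\beta$. Add a common constant so that all $\beta_k\in[B/2,B]$, with $B\ge1$. Define

$$\bar\Phi(t)=\frac{2Kj}F,\qquad t_k=\frac{t\beta_k}B,\qquad f_k=\Big\lceil\frac j{\bar\Phi(t_k)}\Big\rceil,\qquad\cot\theta=\frac Bt .$$

Then $f_k\le F/K$ and $t^2\ge c\log(F/j)$. Also $f_k\ge je^{t^2/8}\ge jt^2/8$, and Lemma C.2 applies to $(j,f_k,t_k)$.

The frame fits in $\mathbb R^{K+n}$ because $n\ge F$. Its class means $\bar w^{(k)}$ are mutually orthogonal, with norms $\alpha_k\sin\theta$, where $\alpha_k=(1+\cot^2\theta/f_k)^{1/2}$. Rotate the frame so that $\bar w^{(k)}$ points along $(e_k,0)$. Each difference $w_i^{(k)}-\bar w^{(k)}$ is orthogonal to all class means, so it lies in the nuisance space.

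The vote returns the class whose $j$-th largest similarity is greatest. After division by $\sin\theta$, that similarity is

$$\alpha_kx_k+\beta_k+\epsilon_k,\qquad\epsilon_k=\cot\theta\,(M_k-t_k-\bar M_k).$$

Here $(M_k,\bar M_k)$ has the law of the $j$-th largest and the average of $f_k$ independent standard normals. These variables are independent of $x$ and the label.

Both $\alpha_k-1$ and $\mathbb E(\cot\theta\,\bar M_k)^2$ are at most $\cot^2\theta/f_k\le C/(jt^4)$. Since $t_k\cot\theta=\beta_k\ge1/2$,

$$\min\{1,\cot^2\theta\,(M_k-t_k)^2\}\le4\cot^2\theta\,((M_k)_+-t_k)^2 .$$

Lemma C.2 now gives $\mathbb E\min\{1,\epsilon_k^2\}\le C/(jt^4)$.

For fixed $(\alpha,\epsilon)$, the excess risk of $\arg\max_k(\alpha_kx_k+\beta_k+\epsilon_k)$ is smooth near $(\mathbf 1,0)$, by a change of variables in the Gaussian densities. It lies in $[0,1]$ and vanishes at that point. It is therefore at most

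$$C\sum_k\big(\min\{1,(\alpha_k-1)^2\}+\min\{1,\epsilon_k^2\}\big).$$

Taking expectations gives $\mathcal E\le C/(jt^4)$, as required. $\square$

## D Verification of Example 2.1

Condition (S1) is immediate. Put $u_k=\rho(x_k-\bar x)$, where $\bar x$ is the average coordinate, and $A_k=\pi_ke^{-\rho^2(1-1/K)/2}$. Then $u$ ranges over all vectors with sum zero, and

$$p_k(x)=\varphi(x-\rho\mathbf 1/K)\,(A_ke^{u_k}+\pi'_k).\tag{7}$$

At a tie between $k$ and $l$, the radial derivative of $p_k-p_l$ is a positive multiple of

$$\Delta=A_ku_ke^{u_k}-A_lu_le^{u_l}.$$

If $K=2$, then $u_2=-u_1$, and there is exactly one value of $u_1$ that gives a tie. It is nonzero because $p_1(0)\ne p_2(0)$. Hence $\Delta=u_1(A_1e^{u_1}+A_2e^{-u_1})\ne0$.

If $K\ge3$, choose $k,l$ with $(A_k,\pi'_k)\ne(A_l,\pi'_l)$. For large $H$, solve $A_ke^{u_k}+\pi'_k=A_le^{u_l}+\pi'_l=H$, and set the other coordinates to $-(u_k+u_l)/(K-2)$. Only $k$ and $l$ then attain the maximum, and

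$$\Delta=H\log(A_l/A_k)+(\pi'_l-\pi'_k)\log H+O(1).$$

This is nonzero for large $H$, which proves (S2).

## E Limitations

1. The rates are sharp up to constants that depend on the signal model, including $K$ and $\rho$. They are not uniform as the number of classes grows.
2. The feature distribution is given. We do not analyze training, and we report no experiments.
3. The lower bound concerns rules as in Definition 2.2. A rule with a bias that is added to the similarities is not covered.
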